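# A Polynomial-Time Approximation Scheme for Min-Sum Clustering with Equal Cluster Sizes in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Min-Sum k-Clustering with equal cluster sizes. The input is a set of n points in a metric and an integer k that divides n. The points must be split into k clusters of exactly n/k points each, so as to minimize the total distance between pairs of points that share a cluster.

We give a randomized polynomial-time approximation scheme (PTAS) for this problem in metrics of fixed doubling dimension, with k part of the input and no violation of the sizes. The same algorithm is a PTAS for k-median with equal cluster sizes, where centers are input points and may be repeated. To our knowledge, no PTAS was known for the first problem even in the plane. For k-median with uniform capacities, a PTAS was known in the plane, and only a quasi-polynomial scheme in higher dimensions.

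The algorithm is a local search whose steps may replace any number of clusters, provided that these clusters form a set that is one-dimensional at every scale. We show that such steps suffice, and that a nearly best one can be found in polynomial time.

## 1 Introduction

Pair-wise clustering objectives judge a cluster by the distances among its members, and so do not assume that it gathers around a center. In many uses of these objectives the cluster sizes are fixed in advance. Examples are splitting a population into districts, teams into divisions, and records among identical machines.

Let V be a set of n points with a metric d, where distinct points may be at distance zero. For C ⊆ V, let D(C) = Σ_{{u,v}⊆C} d(u,v). *Min-Sum k-Clustering* (k-MSC) asks for a partition C₁,…,C_k of V that minimizes Σ_i D(C_i). *Balanced k-Median* (k-BM) asks for a partition and centers c₁,…,c_k ∈ V, not necessarily distinct, that minimize Σ_i |C_i| Σ_{v∈C_i} d(v,c_i).

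In the **equal-size** versions, k divides n and every cluster must have exactly r = n/k points. Up to the factor r, equal-size k-BM is k-median with uniform capacity r and no spare capacity. A metric has *doubling dimension* at most Δ if every ball can be covered by 2^Δ balls of half the radius.

Exact sizes make these problems non-local. A region whose number of points is not a multiple of r must exchange points with the outside, and this can force changes along a long chain of clusters.

Some restriction on the prescribed sizes is necessary. Given a 3-Partition instance with m bins of capacity b, put b points at each of m positions on a line, and prescribe the item sizes as cluster sizes. The optimum is zero exactly for yes-instances. Hence arbitrary prescribed sizes admit no finite approximation ratio unless P = NP.

### Related Works

Guttmann-Beck and Hassin [9] gave a 2-approximation for k-MSC with prescribed sizes when k is fixed. Without size constraints, Fernandez de la Vega et al. [7] gave a PTAS for fixed k, and Karthik et al. [10] recently gave a scheme that is fixed-parameter tractable in k. For unbounded k in general metrics, Bartal et al. [2] obtained a polylogarithmic ratio, which Behsaz et al. [4] improved to O(log n).

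Our starting point is the work of Naderi, Rezapour and Salavatipour [12]. They gave quasi-polynomial approximation schemes for k-MSC without size constraints in several classes of metrics, including doubling metrics. We borrow two of their ideas. A cluster is represented by a constant number of hubs, and the dynamic program records only the total flow through a separator.

For capacitated k-median, Arora, Raghavan and Rao [1] gave a quasi-polynomial bicriteria scheme in low-dimensional Euclidean space. The closest result to ours is due to Cohen-Addad [5]. For uniform capacities he gave a quasi-polynomial scheme in doubling metrics and a PTAS in the Euclidean plane. His results also allow spare capacity.

For uncapacitated k-median in fixed dimension, local search with swaps of constant size is a PTAS [6, 8].

### Our Results and Techniques

▶ **Theorem 1.** *Fix Δ and ε > 0. There is a randomized polynomial-time algorithm that, given n points in a metric of doubling dimension at most Δ and a divisor k of n, returns k clusters of exactly n/k points each. Their expected min-sum cost is at most 1+ε times that of the best such clustering.*

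▶ **Theorem 2.** *Under the same assumptions, the same guarantee holds for equal-size k-BM.*

Both theorems apply to Euclidean spaces of any fixed dimension. The exponent of the running time grows quickly with Δ and 1/ε. We do not treat free cluster sizes, spare capacity, or values of k that do not divide n.

Dynamic programs for such problems usually take quasi-polynomial time for the following reason. A hierarchical decomposition has about log n levels, so the flow leaving a cell must be described with relative precision about 1/log n. On a one-dimensional set this takes O(log n) bits. On a set of higher dimension it takes a higher power of log n.

We therefore do not describe a whole solution. We describe a change to the current solution, called a *swap* (Section 2). A swap is *thin* if the clusters that it adds and removes have the covering numbers of a curve.

The flow of a thin swap may still spread through the whole space. However, far from the changed clusters only a minimum-cost flow problem remains, so a coarse description is enough there. In Section 3 this leads to a polynomial-size dynamic program that competes with all thin swaps.

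In Section 4 we show that the change from any solution to any other splits into thin swaps with little loss. We first cut out dense balls, adapting an idea that Bartal, Gottlieb and Krauthgamer [3] used for TSP. We then cut out balls that exchange only a small fraction of a cluster with the outside. Section 5 combines the two parts.

## 2 Hub Templates and Swaps

We assume that ε is sufficiently small and prove a ratio of 1+O(ε). The notation O(·) hides factors that depend only on Δ. A *constant* may also depend on ε and on the other accuracy parameters. Logarithms have base 2.

**Preprocessing.** Let ρ₀ be the smallest threshold such that all components of the graph {uv : d(u,v) ≤ ρ₀} have sizes divisible by r. If ρ₀ = 0, a clustering of cost zero is immediate.

Otherwise both optima lie in [ρ₀, n³ρ₀]. Indeed, every feasible clustering puts together two points at distance at least ρ₀, while the components have diameter at most nρ₀. We can therefore solve the components for the threshold n³ρ₀ separately.

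In each of them, we move the points to a maximal (ερ₀/n²)-separated subset. This changes the total cost of any solution by at most 2ερ₀. After rescaling, the points of a component occupy a set U of *locations* with pairwise distances in [1, n⁶/ε].

From now on V is one component and k = |V|/r, while n keeps its original value. Let λ = O(1) be such that every ball of U is covered by λ balls of half the radius. We divide both objectives by r² and call the optimum OPT. The case OPT = 0 is again immediate, so we assume OPT ≥ 1/n².

**Nets.** Let N_j = U for j ≤ 0. For j ≥ 1, let N_j be a maximal subset of N_{j−1} with pairwise distances at least 2^j. The *parent* of a point of N_{j−1} is a nearest point of N_j, and each point has O(1) children. The ancestor π_j(x) ∈ N_j of a location x satisfies d(x,π_j(x)) < 2^{j+1}.

**Transport.** We write [x] for the unit mass at x. For a signed measure s on U of total mass zero, ‖s‖ is the minimum cost of transporting its negative part to its positive part.

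For a multiset A of r locations, let [A] = (1/r)Σ_{x∈A}[x] and φ(A) = D(A)/r². We use two simple facts:

- Moving the members of A by an average distance ρ changes φ(A) by at most ρ.
- Some member of A has average distance at most 2φ(A) to A.

**Templates.** Let a = ⌈log(1/ε²)⌉. Let m₁ be a constant bounding the size of every set N_{j−a} ∩ B(c,2^{j+2}), and let b = max{1, ⌊ε²r/m₁⌋}.

▶ **Definition 3.** *A template τ is a multiset of r locations, called its slots, together with a center, a level and a radius H(τ). There are two kinds.*

- *A trivial template consists of r copies of its center. Its level is −1 and its radius is 0.*
- *A template of level j ≥ 0 has a center c ∈ N_j and radius 2^{j+2}. Its slots lie at the hubs N_{j−a} ∩ B(c,2^{j+2}). Every hub other than c has multiplicity divisible by b, and φ(τ) ≥ ε²2^j.*

There are constantly many templates with a given center and level, and H(τ) ≤ 4φ(τ)/ε² always holds. A *solution* is a multiset S of k templates. Its value is

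val(S) = Σ_{τ∈S} φ(τ) + ‖ Σ_{τ∈S}[τ] − (1/r)Σ_{p∈V}[p] ‖.

The second term is 1/r times the cost of a cheapest perfect matching between points and slots.

▶ **Lemma 4.** *Every solution S yields, in polynomial time, an equal-size clustering with Σ_i φ(C_i) ≤ val(S). Some solution has value at most (1+O(ε))OPT.*

**Proof.** For the first claim, let each cluster consist of the points matched to one template, and apply the first fact above.

For the second claim, take an optimal cluster C. Choose c₀ ∈ C whose average distance R to C is at most 2φ(C). If R = 0, use the trivial template at c₀. Otherwise let j be the least integer with 2^j ≥ R/ε. Call a point *far* if its distance to c₀ exceeds 2^j, and *near* otherwise. The far points form a fraction α ≤ ε of C.

Write R = R_near + R_far, and let φ_near be the contribution of pairs of near points to φ(C). Let C′ be obtained by moving the far points to c₀. By the triangle inequality,

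φ(C) ≥ φ_near + (1−α)R_far − αR_near,  φ(C′) = φ_near + αR_near.

Hence φ(C′) + ‖[C]−[C′]‖ ≤ φ(C) + 2εR. If j < 0, then C′ is a trivial template.

Otherwise, move each x ∈ C′ to π_{j−a}(x). Then round the multiplicities down to multiples of b, sending the at most ε²r leftover members to c = π_j(c₀). If the resulting multiset has φ < ε²2^j, collapse it to a trivial template using the second fact.

Each of these steps moves the members by an average distance O(ε²2^j) = O(εR). Summing over the clusters proves the claim. ◀

For k-BM we allow only trivial templates. Then val is exactly the normalized objective, and everything below applies unchanged.

**Swaps.** Fix a solution S and a cheapest matching for it. Let a_p be the slot of point p. We consider flows on two kinds of arcs.

- A *forward arc* x→y exists for all x,y ∈ U. It has unlimited capacity and unit cost d(x,y).
- The *backward arc* a_p→p of a point p has capacity 1/r and unit cost −d(p,a_p).

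One unit on an arc x→y has boundary [y]−[x]. The boundary ∂g of a flow g is defined by linearity. The *length* of g is the sum, over its arcs, of amount times distance.

A *swap* removes a sub-multiset X⁻ of S, adds an equally large multiset X⁺ of templates, and specifies a flow g with

∂g = Σ_{τ∈X⁺}[τ] − Σ_{τ∈X⁻}[τ].

Its *price* is Σ_{X⁺}φ(τ) − Σ_{X⁻}φ(τ) + cost(g). Superimposing g on the matching shows that the new solution has value at most val(S) plus the price. The members v of X⁻ and X⁺ are the *moves* of the swap. We write c_v and H_v for the center and radius of v.

▶ **Definition 5.** *Let each element v of a set X have a center c_v ∈ U, a radius H_v, and a positive height h_v ≥ H_v. The set X is K-thin if, for all x ∈ U and 0 < ρ ≤ L, the set*

{c_v : v ∈ X, h_v ≤ ρ, d(x,c_v) ≤ L}

*can be covered by KL/ρ balls of radius ρ.*

A *K-thin swap* is a swap together with heights that make its set of moves K-thin. Its *size* is the length of g plus Σ_v h_v. A large height lets a move be ignored at small scales, but it is paid for in the size.

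## 3 Finding a Thin Swap

▶ **Lemma 6.** *Fix constants K ≥ 1 and 0 < γ ≤ 1/20. Given S, a randomized polynomial-time algorithm finds a solution S′ with val(S′) ≤ val(S) and the following property. For every K-thin swap whose arc amounts sum to at most 3k,*

E[val(S′)] ≤ val(S) + price + O(γ)(size + n⁻⁴).

Let J be the least integer with 2^J ≥ 4n⁶/ε³. Then 2^J bounds the diameter of U and all template radii.

We use Talwar's decomposition [13]. In polynomial time, it samples nested partitions of U into *cells* at levels −1,…,J, with singletons at level −1 and U at level J. It has three properties:

- Cells of level i have diameter at most 2^i.
- Each cell has O(1) children.
- Two locations x,y lie in different cells of level i with probability O(d(x,y)/2^i).

**Configurations.** Let δ be the largest power of two that is at most γ/(J+2), and let m₀ = 2^{−J}n⁻⁵. Let K₁ be a constant integer, fixed in the analysis.

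For a cell Q of level i, fix a location q ∈ Q. Let the index l range over the integers from i − log(1/δ) to i. For y ∈ N_l, let y⁺ be its parent in N_{l+1} if l < i, and let y⁺ = q if l = i. A *configuration* of Q is a signed measure

z₀[q] + Σ_l Σ_{y∈A_l} a_{l,y}([y] − [y⁺])  (1)

that satisfies the following conditions.

1. z₀ is an integer with |z₀| ≤ k.
2. A_i ⊆ N_i ∩ B(q,2^{i+3}), each lower A_l consists of children of A_{l+1}, and |A_l| ≤ n_l := K₁2^{i−l}.
3. For some power of two m ∈ [m₀,14k], every a_{l,y} is an integer multiple of mδ²2^{i−l}/K₁, and Σ_y |a_{l,y}| ≤ m for every l.

We count the configurations in the manner of the classical entropy bounds for Lipschitz functions [11]. Write u = l − i + log(1/δ) ≥ 0, so that n_l = K₁2^{−u}/δ. The sets A_l can be chosen in 2^{O(Σ n_l)} ways.

Given m, the coefficients at level l form an integer vector with at most n_l entries and ℓ₁-norm at most 4^u n_l. There are 2^{O((u+1)n_l)} such vectors. Since Σ_l (u+1)n_l = O(K₁/δ), which is a constant times log n, each cell has polynomially many configurations.

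### Dynamic Program

Two types of moves can be performed at a cell Q of level i.

- An *exact move* adds a template τ of level i centered in Q, or removes such a template of S. It contributes ±[τ] and costs ±φ(τ), with the plus sign for an addition.
- A *coarse move*, allowed when i ≥ 0, chooses y ∈ N_i within distance 2^{i+1} of Q. A coarse addition adds the trivial template at y, contributes [y], and costs 0. A coarse removal removes an unspecified template of S of level less than i centered in Q. It contributes −[y] and costs 5·2^i.

There are constantly many kinds of moves at Q, and we allow up to k moves of each kind.

The table has an entry A[Q,s,z] for each cell Q, configuration s and integer 0 ≤ z ≤ k. The entry accounts for the moves at or below Q, and for a flow whose backward arcs have both ends in Q. Here z is the number of removals. The measure s is the total contribution of the moves minus the boundary of the flow. The entry is the smaller of the following two values.

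**Base Case.** If z = 0, we may perform no moves at or below Q. The value is the minimum cost of a flow with boundary −s, using forward arcs and the backward arcs inside Q. This option is available at every level.

**Recurrence.** Choose an entry A[Q′,s_{Q′},z_{Q′}] for each child Q′, and a multiset of moves at Q, subject to these constraints:

- The templates removed by exact moves are present in S, with multiplicity.
- Σ z_{Q′} plus the number of coarse removals is at most the number of templates of S of level less than i centered in Q.
- z equals Σ z_{Q′} plus the number of all removals at Q.

Add the chosen entries, the costs of the moves, and the minimum cost of a flow with boundary

Σ s_{Q′} + (contribution of the moves at Q) − s.

This flow may use forward arcs, and the backward arcs that lie inside Q but inside none of its children. Take the minimum over all choices. An infeasible flow problem has cost ∞.

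The table can be filled in polynomial time. We trace back min_z A[U,0,z]. No backward arc is available to two of the flows found, and the constraints let us assign distinct templates to the coarse removals from the bottom up. Every slot of such a template is within distance 5·2^i of the chosen y, so the cost of the move pays for the additional forward arcs.

We thus obtain a swap whose price is at most the table value, and S′ is its result. The base case at the root shows that this value is at most zero.

### Analysis

**Proof of Lemma 6.** Fix a swap as in the statement. If it has no moves, the base case at the root suffices. We may assume h_v ≤ 2^J, since truncating the heights there preserves thinness.

*Placing the moves.* Let i_v be the larger of the level of v and ⌊log(γh_v)⌋. We perform v at the cell of level i_v that contains c_v. If i_v is the level of v, the move is exact.

Otherwise we make it a coarse move at y = π_{i_v}(c_v), and add one unit of forward flow between y and the slots of v. This increases the cost and the flow length by O(2^{i_v}) = O(γh_v).

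Call the resulting flow g. It does not depend on the random decomposition, and ∂g is the total contribution of the moves. The contribution of v is supported within distance 2^{i_v+2} of c_v. Also γh_v < 2^{i_v+1}, and 2^{i_v} ≤ h_v whenever i_v ≥ 0.

*Unrounded configurations.* Call a cell *active* if a move is performed at or below it. We use the recurrence at active cells and the base case at their inactive children.

For a child Q of an active cell, let s_Q be the contribution of the moves at or below Q, minus the boundary of the part of g with both ends in Q. Its total mass is an integer in [−k,k]. If every s_Q were a configuration, the table would reproduce the modified swap. Replacing each s_Q by a configuration s̃_Q of the same total mass costs at most 2Σ_Q ‖s_Q − s̃_Q‖ in additional forward flow. It remains to bound the expectation of this sum.

Since ∂g is the total contribution, s_Q is a sum of signed point masses, which we call *atoms*, of three types:

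- the ends in Q of arcs whose other end is outside Q;
- the masses outside Q contributed by moves at or below Q;
- the masses inside Q contributed by all other moves.

If Q has level i, these atoms lie within distance 2^{i+2} of Q. Their total absolute weight W_Q is at most 7k.

An end of an arc of length ℓ is an atom at level i with probability O(ℓ/2^i). A mass at x contributed by v is an atom at a level i ≥ i_v only if x and c_v are separated. So the same bound holds for it at every level, with ℓ = h_v. Each atom occurs in at most two cells per level. The sum of weight times ℓ, over all possible atoms, is O(size).

*Rounding the positions.* Define

ω(x) = min_v (d(x,c_v) + γh_v).

This function does not depend on the decomposition. As the parent of Q is active, every atom x of s_Q satisfies ω(x) ≤ 10·2^i.

Let l(x) be the largest integer with 2^{l(x)} ≤ γω(x) + δ2^i. It lies between i − log(1/δ) and i. We move the atom to π_{l(x)}(x). The resulting measure has the form (1), where

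A_l = {π_l(x) : x is an atom with l(x) ≤ l},

and a_{l,y} is the total signed weight of the atoms with l(x) ≤ l and π_l(x) = y.

If l(x) ≤ l, then some move v has d(x,c_v) < 2^{l+1}/γ and h_v < 2^{l+1}/γ². Apply thinness with ρ = 2^{l+1}/γ² and L = O(2^i/γ²). It shows that A_l is covered by O(K2^{i−l}) balls of radius O(2^l/γ²). Each of these contains constantly many points of N_l. Hence condition 2 holds for a suitable constant K₁.

*Rounding the weights.* Let m be the least power of two that is at least max{W_Q,m₀}. Round each a_{l,y} toward zero as condition 3 requires. This gives a configuration s̃_Q, at a transport cost of

Σ_l n_l · (mδ²2^{i−l}/K₁) · O(2^l) = O(mδ2^i).

*The total error.* The two roundings cost O(γω(x) + δ2^i) per unit weight of an atom x at level i, plus O(m₀δ2^i) per cell. The latter terms sum to O(γn⁻⁴). For a fixed atom, the former have expected sum at most

Σ_{i : 2^i ≥ ω(x)/10} O(ℓ/2^i)·(γω(x) + δ2^i) = O(γℓ + δ(J+2)ℓ) = O(γℓ).

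Summing over the atoms gives O(γ)·size. ◀

## 4 Decomposition into Thin Swaps

A *system* is a bipartite multigraph with k *old* and k *new* vertices, and with nonnegative edge weights w that sum to 1 at every vertex. Each vertex v has a center c_v ∈ U and a radius H_v ≥ 0. For an edge e = uv, let d_e = d(c_u,c_v). We may split an edge into parallel edges of the same total weight whenever this is convenient.

Let sgn(v) be −1 for old vertices and +1 for new ones. A vertex set is *balanced* if it has equally many of each. For a balanced set X and edge weights y, put α_v = 1[v∈X] − Σ_{e∋v} y_e. The *defect* of (X,y) is

def(X,y) = ‖ Σ_v sgn(v) α_v [c_v] ‖ + Σ_v H_v|α_v|.

▶ **Lemma 7.** *For every ξ ∈ (0,1/4) there is a constant K with the following property. Consider a system and a number B > 0 with Σ_e w_e d_e + Σ_v H_v ≤ B. Then there are positive heights h_v ≥ H_v, a partition of the vertices into nonempty balanced sets X₁,…,X_q, and nonnegative edge weights w₀,…,w_q summing to w, such that, with X₀ = ∅:*

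1. *every X_j is K-thin;*
2. *Σ_v h_v ≤ KB;*
3. *Σ_{j=0}^{q} def(X_j,w_j) = O(ξ)B.*

### 4.1 Cutting Out Dense Balls

Heights, and the scales L in this subsection, are powers of two. Let η be a small power of two, fixed below. The *span* of e = uv is ℓ_e = max{d_e,h_u,h_v}. The *mass* of a ball is

M(x,L) = Σ_{v : d(x,c_v) ≤ L, h_v ≤ ηL} Σ_{e∋v} w_e min{ℓ_e, ηL}.

A graph is *K₀-sparse* if there is a Λ, either a power of two or ∞, such that all its centers lie in a ball of radius 4Λ, and M(x,L) ≤ K₀L for all x and all L ≤ Λ.

We will move ends of edges between vertices on the same side, keeping all weighted degrees equal to 1. We measure these changes in two ways.

- The *travel* is the sum, over all movements, of the weight moved times the distance between the two centers.
- The *toll* is Σ_v H_v μ_v, where μ_v is the weight of the original ends at v that are ever moved.

▶ **Lemma 8.** *In the setting of Lemma 7, there are constants η and K₀ such that the following holds. We can choose heights h_v ≥ H_v with Σ_v h_v ≤ K₀B, and move ends with travel and toll O(ξ)B, so that the system becomes a disjoint union of K₀-sparse graphs.*

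**Proof.** *Initial heights.* Let h̄_v = max{H_v/ξ, B/(2k)}, so that Σ h̄_v ≤ 2B/ξ. Let z = ⌈1/ξ⌉, and choose a uniformly random residue modulo z. Let h_v be the least power of two that is at least h̄_v and whose exponent has this residue.

If h̄_u > h̄_v, then h_u > h_v with probability at most ⌈log(h̄_u/h̄_v)⌉/z ≤ ξh̄_u/h̄_v. Since H_v ≤ ξh̄_v, we can fix a residue for which

Σ_{e=uv : h_u > h_v} w_e H_v ≤ ξ² Σ_u h̄_u ≤ 2ξB.  (2)

We repeatedly split a graph off the remaining graph. Our potential is

Ψ = Σ_{e=uv} w_e (3ℓ_e − h_u − h_v),

summed over the remaining edges. The term of e is at least w_eℓ_e. Initially Ψ ≤ Ψ₀ := 3(1 + 2^{z+1}/ξ)B. Choose η ≤ 1/(400λ) so that ηΨ₀ ≤ ξB. Let β be a constant such that every ball of radius 2L can be partitioned into at most β/4 sets of diameter at most η²L.

*One split.* If M(x,L) ≤ β²L for all x and L, the remaining graph is sparse with Λ = ∞, and we stop. Otherwise take the smallest L at which this fails, and an x maximizing W := M(x,L). Put σ = ηL. For t ∈ [L,2L], let

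Z = {v : d(x,c_v) ≤ t, h_v ≤ σ}.

An edge is *crossing* if exactly one of its ends is in Z. A crossing edge is *long* if ℓ_e ≥ 2σ, and *short* otherwise. A vertex is *low* if h_v ≤ σ/2. We need three estimates, in which t is uniformly random.

- The ball B(x,2L) is covered by λ balls of radius L, each of mass at most W. So the long crossing edges have weight at most λW/σ.
- If ℓ_e < 2σ, both ends have height at most σ, and e is crossing with probability at most d_e/L ≤ 2min{ℓ_e,σ}/L. So the short crossing edges have expected weight at most 2λW/L.
- Every edge is crossing with probability at most min{ℓ_e,σ/2}/(σ/2). By the minimality of L, every ball of radius L/2 has mass at most β²L/2. So the ends of crossing edges at low vertices of Z have expected weight at most λ²β²/η.

Fix a value of t for which the last two weights are at most three times these bounds.

Partition Z into at most β *bins*. The vertices of a bin lie on the same side, have centers within distance ησ of each other, and are either all low or all of height σ. For each pair of bins, mark less than one unit of the edge weight between them as *leftover*, so that the unmarked weight is an integer.

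Let F consist of the crossing edges and the leftover edges. The leftover weight is at most β² ≤ W/L. Therefore

σ·(weight of the short crossing and leftover edges) ≤ 7ληW,  (3)

and the ends of F in Z have weight at most 2λW/σ.

In each bin, the ends of F have integer total weight. We *keep* that many vertices of the bin, choosing those with the smallest H̄_v. Here H̄_v = H_v if v belongs to the set Z of a split for the first time, and H̄_v = 0 otherwise.

Within the bin, we exchange the ends of F at vertices that are not kept with the other ends at kept vertices. These two groups have equal weight. Afterwards the kept vertices carry exactly the ends of F in Z. The other vertices of Z form a separate graph, which we remove. Finally we raise the height of every kept vertex to 2σ.

This split has travel at most 4ληW, and it increases Σ h_v by at most 4λW.

*The potential decreases.* Consider the change per unit weight of an edge that meets Z.

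- A removed edge lowers Ψ by at least ℓ_e.
- For a long crossing edge, the span grows by at most ησ, and the height of one end grows by at least σ. It lowers Ψ by at least σ/2.
- For a short crossing or leftover edge, the span grows by at most 2σ, and no height decreases. It raises Ψ by at most 6σ.

Before the split, the edges meeting Z satisfy Σ w_e min{ℓ_e,σ} ≥ W/2. By (3), the potential drops by at least W/4 − (13/2)·7ληW ≥ W/8.

Since W > β²L and σ ≥ B/(2k), the process terminates, and the values W of all splits sum to at most 8Ψ₀. This proves the bounds on the travel and on the heights.

*The removed graph is sparse.* Take Λ = L/2 and a scale L′ ≤ Λ. Before the split, all masses at scale L′ were at most β²L′, and only low vertices contribute to them.

An end at a vertex of height σ moves only to another vertex of height σ, which does not change min{ℓ_e,ηL′}. The ends moved between low vertices of Z have constant total weight, by the third estimate and the bound on the leftover weight. Each unit of them adds at most 2ηL′ to a mass. Hence the removed graph is K₀-sparse for a constant K₀.

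*The toll.* Suppose v belongs to some set Z. At the first such split, v still has its initial height and its original ends. Let a_v be the weight of F at v in that split. Then μ_v ≤ a_v if v is not kept, and μ_v ≤ 1 in any case. By the choice of the kept vertices, the toll is at most 2Σ_v a_vH_v.

Consider an edge e counted in a_v. In the cases below, h_v is the initial height of v.

1. The other end of e initially had height greater than h_v. By (2), these edges contribute at most 2ξB to Σ a_vH_v.
2. At some time d_e ≥ h_v. Then H_v ≤ ξd_e at that time, so these edges contribute at most 2ξ(B + travel).
3. In some split with σ ≥ h_v, the edge was short crossing or leftover. By (3), these edges contribute O(η)Ψ₀ = O(ξ)B.

These cases are exhaustive. Suppose none of them holds. Then e is long crossing at the first split of v, and d_e < h_v, so its other end has height greater than h_v. That height first exceeded h_v in an earlier split, which gave it the value 2σ′ > h_v. Thus σ′ ≥ h_v. Just before that split, the span of e was at most h_v < 2σ′. So e was then short crossing or leftover, which is case 3. Hence the toll is O(ξ)B. ◀

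### 4.2 Cutting Out Weakly Connected Balls

A sparse graph need not be thin, because it may contain many tiny groups of vertices scattered through space. We separate these next.

Orient the edges from old to new, and regard signed edge weights as flows. A flow *serves* X if its net inflow is sgn(v) at each v ∈ X and zero elsewhere.

▶ **Lemma 9.** *There is a constant K with the following property. The vertices of each K₀-sparse graph from Lemma 8 can be partitioned into nonempty balanced K-thin sets Y₁,Y₂,…, and w can be written as f₀+f₁+⋯, where f₀ is a circulation, f_j serves Y_j for j ≥ 1, and*

Σ_j |f_j(e)| ≤ w_e/(1−2ξ) *for every edge e.*

**Proof.** We maintain a flow f that serves the unassigned vertices, starting with f = w. Let

Z(x,t) = {v : d(x,c_v) ≤ t, h_v ≤ t}.

Choose (x\*,t\*) with t\* minimum such that Z(x\*,t\*) contains an unassigned vertex and the edges with exactly one end in it have Σ|f(e)| ≤ ξ. Such a pair exists, since a large t gives the whole graph. The next set Y_j consists of the unassigned vertices of Z(x\*,t\*).

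*The flow f_j.* Decompose f, respecting its signs, into cycles and paths from old to new unassigned vertices. For an old u and a new v in Y_j, let P_{uv} be the weight of the paths from u to v.

The row and column sums of P are at most 1. Their deficits total at most ξ, since a path with exactly one end in Y_j crosses the cut. Hence Y_j has the same number m of old and new vertices.

For a set A of rows and a set A′ of columns with z = |A|+|A′|−m ≥ 1, we have P(A,A′) ≥ z−ξ ≥ (1−ξ)z. By the max-flow min-cut theorem, P dominates a nonnegative matrix whose row and column sums all equal 1−ξ. Let ψ be the corresponding part of the paths, and put f_j = ψ/(1−ξ). This flow serves Y_j.

Replace f by f − f_j. On every edge, ψ has the sign of f and |ψ| ≤ |f|, so

|f − f_j| ≤ |f| − |ψ| + ξ|f_j| = |f| − (1−2ξ)|f_j|.

Thus |f| ≤ w throughout. When all vertices are assigned, let f₀ = f. Summing the inequality over j gives the stated bound on each edge.

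*Thinness.* First let L ≤ Λ/2 be a power of two, and let ρ ≤ ηL. If 2ρ ≥ t\*, then λ balls of radius ρ cover all centers of Y_j.

Otherwise, consider v ∈ Y_j with h_v ≤ ρ and d(x,c_v) ≤ L. By the minimality of t\*, for every t ∈ [ρ,2ρ] the edges with exactly one end in Z(c_v,t) have w-weight greater than ξ. An edge e is in this cut only for t in an interval of length at most ℓ_e. Integrating over t gives

Σ_{u∈Z(c_v,2ρ)} Σ_{e∋u} w_e min{ℓ_e,ρ} ≥ ξρ.

For vertices v whose centers are pairwise more than 4ρ apart, the sets Z(c_v,2ρ) are disjoint, and all their members are counted in M(x,2L) ≤ 2K₀L. So there are at most 2K₀L/(ξρ) such vertices. By doubling, O(K₀/ξ)·L/ρ balls of radius ρ cover the centers in question.

For general L, let L′ be the largest power of two that is at most min{L,Λ/2}. The centers in B(x,L) are covered by O(1) balls of radius L′, because the whole graph lies in a ball of radius 4Λ. If ρ ≤ ηL′, apply the previous argument to each ball. If ρ > ηL′, constantly many balls of radius ρ suffice. ◀

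**Proof of Lemma 7.** Apply Lemma 8, then apply Lemma 9 to each sparse graph. Let X₁,…,X_q be all the sets obtained, and combine the circulations into one flow f₀.

On an edge e of positive weight, let T_e = Σ_j|f_j(e)| ≥ w_e, and define w_j(e) = |f_j(e)|·w_e/T_e. These weights sum to w_e, and

Σ_j |w_j(e) − f_j(e)| ≤ 2(T_e − w_e) = O(ξ)w_e.

Since f_j serves X_j, the defect of (X_j,w_j) in the modified system is at most

Σ_{e=uv} |w_j(e) − f_j(e)|·(d_e + H_u + H_v).

These defects sum to O(ξ)(B + travel) = O(ξ)B.

Now return all ends to their original vertices. The first terms of the defects grow in total by at most the travel. The second terms sum to 2Σ_v H_v ν_v, where ν_v is the weight at v given to sets that do not contain v. Each ν_v grows by at most μ_v, so the second terms grow in total by at most twice the toll. Taking K ≥ K₀ gives the bound on the heights. ◀

## 5 PTAS for Metrics of Bounded Doubling Dimension

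**Proof of Theorems 1 and 2.** Let S\* be a solution of minimum value. Then val(S\*) ≤ (1+O(ε))OPT, by Lemma 4 for k-MSC and by definition for k-BM.

Let S be any solution. Let a_p and b_p be the slots of p in cheapest matchings for S and S\*. Form a system whose old vertices are the templates of S and whose new vertices are those of S\*. Each point p gives an edge of weight 1/r between its two templates. The hypothesis of Lemma 7 holds with

B = 9(val(S) + val(S\*))/ε².

Apply that lemma with ξ = ε³. It gives q ≤ k nonempty sets, and a constant K that depends only on ε and Δ.

For each j = 0,…,q we build a swap whose moves are X_j. For every p, send w_j(p) units along the backward arc a_p→p and along the forward arc p→b_p. The boundary still missing is

Σ_v sgn(v) Σ_{p matched to v} (1[v∈X_j]/r − w_j(p))·[slot of p in v].

For fixed v, the inner coefficients have a common sign. So moving them to c_v costs at most H_v|α_v|. Hence forward arcs of total cost at most def(X_j,w_j), and total amount at most k, complete the swap. Its arc amounts sum to at most 3k, and it is K-thin.

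Since the w_j sum to w, these q+1 swaps satisfy

Σ_j price_j ≤ val(S\*) − val(S) + O(ε)(val(S) + val(S\*)),  Σ_j size_j = O(KB).

Run the algorithm of Lemma 6 with γ = ε³/K, and average its guarantee over the swaps. Using q ≤ k and val(S′) ≤ val(S), we obtain, for some c = O(1),

E[val(S′)] ≤ val(S) − ((1−cε)val(S) − (1+cε)val(S\*))/(k+1) + cεn⁻⁴.  (4)

The algorithm starts with any k trivial templates, whose value is at most kn⁶/ε, and repeatedly replaces S by S′. Let

v∞ = ((1+cε)val(S\*) + cε(k+1)n⁻⁴)/(1−cε).

By (4), each round multiplies the upper bound on E[val(S)] − v∞ by 1 − (1−cε)/(k+1). Since OPT ≥ 1/n², we have v∞ ≤ (1+O(ε))OPT. After O(k log(n/ε)) rounds, the expected value is therefore at most (1+O(ε))OPT.

Finally, match the points to the slots of the last solution. This gives exactly k clusters of exactly r points each, with normalized cost at most val(S). For k-BM, the centers are those of the trivial templates. Undoing the preprocessing and rescaling ε completes the proof. ◀
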